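# The Price of Linear Advice in Stable Nonlinear Control: A Sharp 5/4 Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to make a black-box control policy safe is to back it with a linear controller designed from a crude model. We determine how much robustness this can cost. For a linear system with an unknown, time-varying Lipschitz residual, let $\ell_{\mathrm{all}}$ be the largest Lipschitz constant that any causal policy can tolerate. We prove that a static linear gain, given by a semidefinite program, always tolerates $c\,\ell_{\mathrm{all}}^{5/4}$, where $c>0$ depends on neither the plant nor its dimension. We then prove that the exponent $5/4$ is optimal. For every $\varepsilon>0$ there are single-input plants of fixed dimension, with $\ell_{\mathrm{all}}\to0$, on which no linear time-invariant policy tolerates more than $O(\ell_{\mathrm{all}}^{5/4-\varepsilon})$, even with infinite memory. An explicit memoryless nonlinear policy is optimal on these plants up to a constant factor. Nonlinear policies can therefore be more robust than all linear time-invariant ones by an unbounded factor, although the uncertainty is unstructured.

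***Keywords:*** black-box policy, model-based advice, robust stabilization, nonlinear versus linear feedback

## 1 Introduction

Learned controllers rarely come with stability guarantees, so they are often paired with a fallback computed from an approximate model. Li, Yang, Qu, Lin, Low and Wierman [1] study this arrangement for the system

$$x_{t+1}=Ax_t+Bu_t+f_t(x_t,u_t),\qquad t\ge0, \tag{1}$$

where $A,B$ are known and the residuals $f_t$ are unknown. Their algorithm gradually hands control from a black-box policy to a linear quadratic regulator (LQR), called the model-based advice. It is stabilizing when the Lipschitz constant of the residuals is small enough for the LQR.

Such a scheme is only as robust as its advice. The black box is nonlinear, and might withstand residuals that defeat every linear controller. This raises the question:

*How much more model error can an arbitrary policy tolerate than the best linear advice?*

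Classical robust control suggests that there is no difference. Nonlinear feedback gives no advantage against unstructured dynamic uncertainty [2, 3], or when a quadratic Lyapunov function is required [4, 5]. Neither result covers (1), where the residual is memoryless and only stability matters.

**Contributions.** We show that the difference is polynomial and find its exponent. Let $\ell_{\mathrm{stat}}\le\ell_{\mathrm{LTI}}\le\ell_{\mathrm{all}}$ be the largest Lipschitz constants tolerated by static linear policies, linear time-invariant (LTI) policies, and all causal policies. All three are at most $1$.

**Theorem (Informal).** *Every stabilizable plant satisfies*

$$\ell_{\mathrm{stat}}\ \ge\ c\,\ell_{\mathrm{all}}^{5/4} \tag{2}$$

*with an absolute constant $c>0$. No smaller exponent works in all dimensions, even if $c$ may depend on the dimension and $\ell_{\mathrm{stat}}$ is replaced by $\ell_{\mathrm{LTI}}$.*

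The first statement (Theorem 2) limits what any policy can achieve, however it was trained and whatever it learns online. Its proof measures a controlled invariant set through the overlap of a family of Gaussian distributions, which avoids any dependence on dimension. The second statement (Theorem 3) shows that linear advice can be the weak component of a design. On our examples, handing control to any linear gain destabilizes a black box that was stabilizing by itself (Corollary 1).

**Related work.**

*Black-box policies with linear safeguards.* Linear robust controllers and quadratic certificates are used to regularize, constrain or replace learned policies in [1, 6, 7, 8]. These works give sufficient conditions for stability. We compare the safeguard with the best possible policy.

*Nonlinear versus linear feedback.* For structured time-varying parameters, Petersen [9] and Blanchini and Megretski [10] gave examples in which nonlinear feedback succeeds and linear feedback fails. The latter is the closest earlier work. Its mechanism, an oscillator with an uncertain input direction, also underlies our plants. A recent separation for constant unknown parameters appears in [11]. We know of no earlier unbounded separation for the unstructured residuals in (1), and no earlier sharp relation between the two margins.

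| | Uncertainty | Requirement | Advantage of nonlinear feedback |
|---|---|---|---|
| [2, 3] | Unstructured, dynamic | Input-output stability | None |
| [4, 5] | Norm-bounded, time-varying | Quadratic stability | None |
| [9], [10] | Structured, time-varying | Quadratic stability; stability | Shown by examples |
| [11] | Constant $(A,B)$ in a compact set | Stability | Shown by examples |
| This paper | Unstructured, Lipschitz, time-varying | Exponential stability | Sharp exponent $5/4$ |

*Limits of feedback.* Xie and Guo [12] found the largest Lipschitz constant that feedback can handle for a scalar system with a time-invariant unknown nonlinearity; see [13] for vector systems. There the policy gains by learning the nonlinearity. In (1), past residuals say nothing about future ones. Megretski's problem on the conservatism of the circle criterion [14] concerns the analysis of a fixed linear loop, whereas we optimize over policies.

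## 2 Background and Model

In (1), $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_X^2=x^\top Xx$. The assumptions on the dynamics are those of [1].

**Assumption 1.** Each $f_t:\mathbb R^{n+m}\to\mathbb R^n$ is $C_\ell$-Lipschitz and satisfies $f_t(0)=0$.

**Assumption 2.** The pair $(A,B)$ is stabilizable.

**Black-box policies.** A *policy* is any sequence of deterministic maps $u_t=\pi_t(x_0,\dots,x_t)$. No regularity is required.

**Model-based advice.** A policy is *static linear* if $u_t=-Kx_t$. It is *LTI* if $u_t=-\sum_{s=0}^tK_{t-s}x_s$ for an arbitrary sequence of matrices $(K_j)_{j\ge0}$. This includes time-invariant linear compensators of every order, started at rest.

**Performance metrics.**

**Definition 1.** A policy *tolerates* $\ell$ if there are $C<\infty$ and $\gamma<1$ such that $\|x_t\|\le C\gamma^t\|x_0\|$ for all $t$, all $x_0$, and all residuals satisfying Assumption 1 with $C_\ell=\ell$. The margins $\ell_{\mathrm{stat}}$, $\ell_{\mathrm{LTI}}$ and $\ell_{\mathrm{all}}$ are the suprema of the tolerated values over the three classes of policies.

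## 3 Warm-up: LQR Advice

Let $P\succeq I$ and $K_0$ be the Riccati solution and LQR gain for identity cost matrices. They satisfy

$$\|x\|_P^2=\min_u\big\{\|(x,u)\|^2+\|Ax+Bu\|_P^2\big\}, \tag{3}$$

with minimizer $u=-K_0x$. Standard Riccati arguments, given in Appendix B, already relate the margins polynomially.

**Theorem 1.** *The LQR tolerates every $\ell<1/(2\|P\|)$, and $\ell_{\mathrm{all}}\le\|P\|^{-1/2}$. In particular, $0<\ell_{\mathrm{all}}\le1$ and $\ell_{\mathrm{stat}}\ge\ell_{\mathrm{all}}^2/2$.*

The right exponent therefore lies between $1$ and $2$.

## 4 The 5/4 Law

### 4.1 Theoretical guarantees

**Robustness of linear advice.**

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $(A,B)$ be stabilizable and put $\ell_1=c\,\ell_{\mathrm{all}}^{5/4}$. There are a gain $K$ and a matrix $Y\succ0$ such that, for all $x,w$,*

$$\|(A-BK)x+w\|_Y^2\le\|x\|_Y^2-\|(x,Kx)\|^2+\ell_1^{-2}\|w\|^2. \tag{4}$$

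*Hence $u=-Kx$ tolerates every $\ell<\ell_1$, and (2) holds.*

Inequality (4) is the usual $\mathcal H_\infty$ condition, which is a semidefinite program in $Y^{-1}$ and $KY^{-1}$. If $1/\ell_\infty$ is the optimal state-feedback $\mathcal H_\infty$ gain from $w$ to $(x,u)$, then

$$\ell_\infty\le\ell_{\mathrm{all}}\le C\,\ell_\infty^{4/5}.$$

**Optimality of the exponent.**

**Theorem 3.** *Fix an integer $k\ge5$ and let $n=80k^3$, $m=1$. There are $c_k,C_k>0$ such that, for every sufficiently small $\tau\in\{2^{-j}:j\ge1\}$, some stabilizable plant with $\|A\|\le4$ and $\|B\|\le1$ has the following properties.*

*(a) A memoryless Lipschitz policy tolerates $c_k\tau^4$, and $\ell_{\mathrm{all}}\le C_k\tau^4$.*

*(b) There is an initial state from which, for $C_\ell=\tau^{5-4/k}$, every LTI policy has $\sup_{(f_t)}\sup_t\|x_t\|=\infty$.*

*Consequently $\ell_{\mathrm{LTI}}=O(\ell_{\mathrm{all}}^{5/4-1/k})$ and $\ell_{\mathrm{all}}/\ell_{\mathrm{LTI}}\to\infty$ as $\tau\to0$.*

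Theorems 2 and 3 are proved in Appendices C and D.

### 4.2 Consequences for black-box policies

Call a policy a *handover scheme* if there is a time $t_0$ such that it follows a static linear advice from $t_0$ onward, on every trajectory that is nonzero until $t_0$. The adaptive $\lambda$-confident policy of [1] is an example.

**Corollary 1.** *With the advice of Theorem 2, every handover scheme drives all such trajectories to zero whenever $C_\ell<c\,\ell_{\mathrm{all}}^{5/4}$. On the plants of Theorem 3 with $\tau^{5-4/k}\le C_\ell\le c_k\tau^4$, the policy in (a) is exponentially stabilizing, but every handover scheme has $\sup_{(f_t)}\sup_t\|x_t\|=\infty$ from every $x_0\ne0$.*

*Proof.* The first claim follows from (4). For the second, fix the advice. The states from which its trajectories are bounded uniformly over the residuals form a subspace, because every trajectory can be generated by linear residuals (see the proof of Lemma 1). This subspace is proper by Theorem 3(b). While $x_t\neq0$, the residual can move $x_{t+1}$ over an open ball, so it can keep the state outside the subspace until $t_0$. ∎

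## 5 The Extremal Plants and Their Policy

Let $d=40k^3$ and identify $\mathbb R^{2d}$ with $\mathbb C^d$, with the real inner product. Define the orthonormal vectors $v=d^{-1/2}(1,\dots,1)$ and $b=iv$. For frequencies $\alpha\in[1,2]^d$, put

$$O=\operatorname{diag}(e^{i\tau\alpha_j}),\qquad S=vv^\top+\tau(I-vv^\top),\qquad \sigma=\tau^{7/2},\qquad \rho=1+\sigma,$$

where $vv^\top$ is the projection onto the real line through $v$. The plant is

$$A=\rho S^{-1}OS,\qquad B=\tau^4b. \tag{5}$$

Since $\|O-I\|\le2\tau$, we have $\|A\|\le3\rho\le4$. Almost every $\alpha$ will work. In the coordinates $\xi=Sx$, the dynamics are

$$\xi_{t+1}=\rho O\xi_t+\tau^5b\,u_t+Sf_t(x_t,u_t). \tag{6}$$

The nonlinear policy is

$$u=-\tau^{-4}\mu(OSx),\qquad \mu(\eta)=\Big[10\sqrt d\,\tau\langle b,\eta\rangle-\tau\|\eta\|-|\langle v,\eta\rangle|\Big]_+. \tag{7}$$

Here is an informal account of the exponent. In (6), the residual acts mainly along $v$. When $C_\ell\approx\tau^4$, the error caused by an action is $1/\tau$ times its intended effect. Policy (7) waits until the state is within angle about $\tau$ of $v^\perp$, where this error is almost tangent to the sphere. This happens once in about $1/\tau$ steps and permits a contraction of order $\tau^2$, so the rate is $\tau^3$. The state-dependent part of the residual erodes this rate by $C_\ell/\tau$, which gives the margin $\tau^4$. An LTI policy cannot time its actions for all phases of many oscillators at once, and it fails near $\tau^5$.

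## 6 Concluding Remarks

In the worst case, linear advice reduces the tolerable model error from $\ell$ to about $\ell^{5/4}$, and adding time-invariant linear memory does not improve the exponent. We have not optimized the constants or the dimension in Theorem 3. The best exponent in each fixed dimension remains open. So does the exponent for linear *time-varying* advice, which Theorem 3 does not cover.

## References

[1] T. Li, R. Yang, G. Qu, Y. Lin, S. Low, A. Wierman. Equipping black-box policies with model-based advice for stable nonlinear control. arXiv:2206.01341, 2022.

[2] P. Khargonekar, K. Poolla. Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers. *Systems Control Lett.*, 1986.

[3] K. Poolla, T. Ting. Nonlinear time-varying controllers for robust stabilization. *IEEE Trans. Automat. Control*, 1987.

[4] M. Rotea, P. Khargonekar. Stabilization of uncertain systems with norm bounded uncertainty: a control Lyapunov function approach. *SIAM J. Control Optim.*, 1989.

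[5] P. Khargonekar, I. Petersen, K. Zhou. Robust stabilization of uncertain linear systems: quadratic stabilizability and $H^\infty$ control theory. *IEEE Trans. Automat. Control*, 1990.

[6] R. Cheng, A. Verma, G. Orosz, S. Chaudhuri, Y. Yue, J. Burdick. Control regularization for reduced variance reinforcement learning. *ICML*, 2019.

[7] M. Jin, J. Lavaei. Stability-certified reinforcement learning: a control-theoretic perspective. *IEEE Access*, 2020.

[8] P. Donti, M. Roderick, M. Fazlyab, J. Z. Kolter. Enforcing robust control guarantees within neural network policies. *ICLR*, 2021.

[9] I. Petersen. Quadratic stabilizability of uncertain linear systems: existence of a nonlinear stabilizing control does not imply existence of a linear stabilizing control. *IEEE Trans. Automat. Control*, 1985.

[10] F. Blanchini, A. Megretski. Robust state feedback control of LTV systems: nonlinear is better than linear. *IEEE Trans. Automat. Control*, 1999.

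[11] A. Shakouri, M. Heidema, H. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.

[12] L.-L. Xie, L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Trans. Automat. Control*, 2000.

[13] Z. Liu. A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems. arXiv:2608.08028, 2026.

[14] A. Megretski. How conservative is the circle criterion? In *Open Problems in Mathematical Systems and Control Theory*, Springer, 1999.

[15] F. Blanchini, S. Miani. *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

[16] F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 1993.

[17] L. Caffarelli, X. Cabré. *Fully Nonlinear Elliptic Equations*. AMS, 1995.

## A Useful Lemmas

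Call $\mathcal S\subset\mathbb R^n$ *$\ell$-invariant* if it is compact, symmetric, contains a neighborhood of $0$, and every $x\in\mathcal S$ has an action $u(x)$ with

$$Ax+Bu(x)+w\in\mathcal S\quad\text{whenever }\|w\|\le\ell\|(x,u(x))\|. \tag{8}$$

Positive multiples of such a set are again $\ell$-invariant. The following reachable-set argument is standard; see [15].

**Lemma 1.** *If some policy tolerates $\ell>0$, an $\ell$-invariant set exists.*

*Proof.* The set $\mathcal R$ of states that the policy can reach from the unit ball is bounded. Suppose $x$ is reached at time $t$ and the policy then plays $u$. Every $w$ with $\|w\|\le\ell\|(x,u)\|$ is the image of $(x,u)$ under a linear map of norm at most $\ell$. Replacing $f_t$ by this map leaves the earlier history unchanged, so $\mathcal R$ satisfies (8). The actions are bounded, since $\mathcal R$ contains a ball of radius $\ell\|u\|$. Hence (8) passes to the closure. Take $\mathcal S=\overline{\mathcal R}\cup(-\overline{\mathcal R})$. ∎

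**Lemma 2** (Turán–Nazarov inequality [16]). *There is an absolute constant $C\ge1$ such that, if $F(\alpha)=\sum_{j=1}^Nc_je^{is_j\alpha}$ with real $s_j$, and $E\subset[1,2]$ has measure $|E|>0$, then $\sup_{[1,2]}|F|\le(C/|E|)^{N-1}\sup_E|F|$.*

## B Proof of Theorem 1

Under the LQR, let $x_t\ne0$ and $y=(x_t,u_t)$. By (3) and $\|y\|\ge\|x_t\|_P/\|P\|^{1/2}$,

$$\|x_{t+1}\|_P\le\sqrt{\|x_t\|_P^2-\|y\|^2}+\ell\|P\|^{1/2}\|y\|\le\|x_t\|_P-\Big(\frac1{2\|P\|}-\ell\Big)\|P\|^{1/2}\|y\|.$$

This is a uniform contraction when $\ell<1/(2\|P\|)$.

Conversely, let $x$ maximize $\|x\|_P$ over an $\ell$-invariant set, and put $y=(x,u(x))\neq0$. In (8), take $w$ to be $\pm\ell\|y\|$ times a top unit eigenvector of $P$. Averaging over the sign and using (3) gives

$$\|x\|_P^2\ge\|x\|_P^2-\|y\|^2+\ell^2\|P\|\|y\|^2.$$

Thus $\ell^2\|P\|\le1$. ∎

## C Robustness Analysis

### C.1 Proof outline

By semidefinite duality, the failure of $\mathcal H_\infty$ design is witnessed by matrices $U,V$ describing coordinates in which the plant does not contract and the input has little effect. The next proposition limits how good such a witness can be when some policy succeeds. The change of variables in Step 3 is the contact-point argument behind the Alexandrov–Bakelman–Pucci estimate [17].

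**Proposition 1.** *There is an absolute $c_0\in(0,1]$ with the following property. Suppose $0<\ell\le1$ and an $\ell$-invariant set exists. If $U,V\in\mathbb R^{N\times n}$ satisfy $\|Vx\|\le\|Ux\|$ for all $x$, then $D=[\,VA-U\ \ \ VB\,]$ satisfies*

$$\|D\|_F\ge c_0\,\ell^{5/4}\|V\|_F.$$

### C.2 Proof of Proposition 1

All constants in this proof are absolute. Normalize $\|V\|_F=1$. It suffices to show that $\|D\|_F\le\tau\ell$ implies $\ell\le C\tau^4$ whenever $\tau>0$ is below a small constant.

Let $g$ be a standard Gaussian vector in $\mathbb R^N$, with density $\varphi$. Scale the invariant set $\mathcal S$ so that

$$h(g)=\max_{x\in\mathcal S}\langle g,Vx\rangle\quad\text{has mean}\quad\epsilon=1/100.$$

For $x\in\mathcal S$, write $y=(x,u(x))$ and $s=\ell\|y\|$. By (8),

$$Ux+Dy+Vw\in V\mathcal S\quad\text{for all }\|w\|\le s,\qquad\text{and}\qquad\|Dy\|\le\tau s. \tag{9}$$

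Put $R=\max_{\mathcal S}\|Vx\|>0$. Symmetry gives $R\sqrt{2/\pi}\le\epsilon$. Also (9) gives $s\,\mathbb E\|V^\top g\|\le\epsilon$, and $\mathbb E\|V^\top g\|\ge\sqrt{2/\pi}$. Therefore

$$R\le2\epsilon,\qquad \ell\|x\|\le s\le2\epsilon. \tag{10}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $V$, and let $v_1$ be a top left singular vector. Set $\Pi=I-v_1v_1^\top$ if $\lambda_1\ge1/2$, and $\Pi=I$ otherwise. Define

$$\kappa=\max\{\|\Pi V\|_F,\tau\},\qquad r=\frac{\epsilon}{100\kappa}.$$

**Step 1: extreme states often have norm at least $r$.** We first show that $\mathbb Eh(\Pi g)\ge\epsilon/3$. This is clear if $\Pi=I$.

Otherwise choose $x\in\mathcal S$ with $\|Vx\|=R$, so that $s>0$, and put $\zeta=Ux+Dy\in V\mathcal S$. By (9), $\|\zeta\|\ge R-\tau s$ and $\|\zeta\pm s\lambda_1v_1\|\le R$. It follows that $s\le2R$ and

$$2s\lambda_1|\langle\zeta,v_1\rangle|\le R^2-\|\zeta\|^2\le2R\tau s.$$

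Thus $\|\Pi\zeta\|\ge(1-4\tau)R\ge R/2$. Using also $h(g)\le h(\Pi g)+R|\langle g,v_1\rangle|$, we obtain

$$\mathbb Eh(\Pi g)\ge\max\Big\{\tfrac R2\sqrt{2/\pi},\ \epsilon-R\sqrt{2/\pi}\Big\}\ge\epsilon/3.$$

In both cases $\mathbb Eh(\Pi g)\le\epsilon$ by Jensen's inequality. The function $g\mapsto h(\Pi g)$ has Lipschitz constant $\max_{\mathcal S}\|\Pi Vx\|\le\sqrt{\pi/2}\,\mathbb Eh(\Pi g)$. The Gaussian Poincaré and Paley–Zygmund inequalities give

$$\mathbb P\big(h(\Pi g)\ge\epsilon/6\big)\ge\frac1{4(1+\pi/2)}>0.09.$$

By Markov's inequality and the independence of $\Pi g$ and $(I-\Pi)g$, the event

$$\mathcal G=\big\{\epsilon/6\le h(\Pi g)\le50\epsilon,\ \ \|V^\top\Pi g\|\le10\kappa,\ \ \|(I-\Pi)g\|\le0.01\big\}$$

has probability at least $4\cdot10^{-4}$.

Let $\Theta(g,x)=\langle g,Vx\rangle+\frac12\|Vx\|^2$. On $\mathcal G$, (10) gives $0.146\epsilon\le\max_{\mathcal S}\Theta\le1$. On the other hand, every $x\in\mathcal S$ with $\|x\|\le r$ satisfies

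$$\Theta(g,x)\le10\kappa r+0.01R+R^2/2\le0.14\epsilon.$$

So on $\mathcal G$ every maximizer of $\Theta$ has norm greater than $r$. In particular, $\ell r\le2\epsilon$ by (10).

**Step 2: Gaussian overlap.** For a small constant $\beta\in(0,1)$ chosen at the end, put

$$\omega(x)=\beta\ell\min\{\|x\|,r\},\qquad\omega_0=\beta\ell r\le1,$$

$$\Psi(W,\omega)=\int_{\mathbb R^N}\min_{x\in\mathcal S}e^{-\omega(x)}\varphi(g+Wx)\,dg.$$

Since $\varphi(g+Vx)=e^{-\Theta(g,x)}\varphi(g)$, Step 1 gives

$$\Psi(V,0)-\Psi(V,\omega)\ge(1-e^{-\omega_0})e^{-1}\mathbb P(\mathcal G)\ge c_1\omega_0.$$

Write $V=TU$ with $\|T\|\le1$. The Markov kernel $z\mapsto Tz+(I-TT^\top)^{1/2}g$ sends $\mathcal N(-Ux,I)$ to $\mathcal N(-Vx,I)$. The measure whose density is the integrand of $\Psi(U,\omega)$ is therefore sent to a measure of equal mass that lies below $e^{-\omega(x)}\mathcal N(-Vx,I)$ for every $x\in\mathcal S$. Taking a countable dense set of $x$ yields $\Psi(U,\omega)\le\Psi(V,\omega)$. Hence

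$$\Psi(V,0)-\Psi(U,\omega)\ge c_1\omega_0. \tag{11}$$

**Step 3: invariance bounds the same difference from above.** Choose a measurable minimizer $x(g)$ in the definition of $\Psi(U,\omega)$, and put $z(g)=g+Ux(g)$. The point $x(g)$ maximizes $\langle g,Ux\rangle$ plus a function of $x$ alone. Consequently $\langle g-g',Ux(g)-Ux(g')\rangle\ge0$, and so $\|z(g)-z(g')\|\ge\|g-g'\|$. The inverse of $z$ is thus $1$-Lipschitz and does not increase Lebesgue measure. For every Borel $F\ge0$,

$$\int F(z(g))\,\varphi(z(g))\,dg\le\mathbb EF(g). \tag{12}$$

By (9) at $x(g)$, we have $\min_{x'\in\mathcal S}\varphi(g+Vx')\le e^{-J}\varphi(z)$, where $z=z(g)$ and

$$J=\max_{\|w\|\le s}\Big\{\langle z,Dy+Vw\rangle+\tfrac12\|Dy+Vw\|^2\Big\}.$$

Put $a(z)=\|V^\top z\|$ and $\delta(z)=\|D^\top z\|/\ell$. Taking $w$ parallel to $V^\top z$ gives $J\ge s(a-\delta)$. Averaging over the two choices $Vw=\pm s\lambda_1v_1$ gives $J\ge-s\delta+\lambda_1^2s^2/2$. We draw three conclusions:

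- If $a>2\max\{\delta,\beta\}$, then $J\ge\beta s\ge\omega(x(g))$.
- If $a\ge\delta$, then $J\ge0$.
- Always $-J\le\delta$, and $-J\le2\delta^2$ if $\lambda_1\ge1/2$.

Let $q=2$ if $\lambda_1\ge1/2$, and $q=1$ otherwise. Then

$$e^{-J}-e^{-\omega(x(g))}\le\omega_0\mathbf 1\{a\le2\max(\delta,\beta)\}+2\delta^qe^{\delta}\mathbf 1\{a<\delta\}.$$

By (12), with $a$ and $\delta$ now evaluated at a standard Gaussian vector,

$$\Psi(V,0)-\Psi(U,\omega)\le\omega_0\,\mathbb P\big(a\le2\max(\delta,\beta)\big)+2\,\mathbb E\big[\delta^qe^{\delta}\mathbf 1\{a<\delta\}\big]. \tag{13}$$

**Step 4: small-ball estimates.** For $t>0$, let

$$p(t)=\mathbb Ee^{-a^2/(2t^2)}=\prod_i(1+\lambda_i^2/t^2)^{-1/2}\le t.$$

Reweighting by $e^{-a^2/(2t^2)}/p(t)$ produces a centered Gaussian law with covariance at most $I$. Under that law, $\delta$ is the norm of a centered Gaussian vector with second moment at most $\tau^2\le1$. Since $\mathbf 1\{a\le t\}\le e^{1/2}e^{-a^2/(2t^2)}$,

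$$\mathbb E[\delta^je^{\delta}\mathbf 1\{a\le t\}]\le C\tau^jp(t),\qquad0\le j\le6. \tag{14}$$

Cover $\{a<\delta\}$ by $\{a\le\tau\}$ and the sets $\{a\le2^{j+1}\tau,\ \delta>2^j\tau\}$ for $j\ge0$. On the latter, insert the factor $(\delta/(2^j\tau))^4\ge1$. Then (14) gives

$$\mathbb E[\delta^qe^{\delta}\mathbf 1\{a<\delta\}]\le C\tau^q\sum_{j\ge0}2^{-4j}p(2^{j+1}\tau). \tag{15}$$

If $\lambda_1\ge1/2$, then $p(t)\le\min\{t,\,2t^2/\|\Pi V\|_F\}\le2t^2/\kappa$ for $t\ge\tau$. If $\lambda_1<1/2$, then $\kappa=1$ and

$$\sum_{i<j<l}\lambda_i^2\lambda_j^2\lambda_l^2\ge\tfrac16\cdot\tfrac34\cdot\tfrac12=\tfrac1{16},$$

so $p(t)\le4t^3$. In both cases (15) is at most $C\tau^4/\kappa$.

Finally, $\mathbb P(a\le2\max(\delta,\beta))\le C\beta+\tau^2/\beta^2$. Combining (11) and (13),

$$c_1\omega_0\le\omega_0(C\beta+\tau^2/\beta^2)+C\tau^4/\kappa.$$

Choose $\beta$, and then the upper bound on $\tau$, so that the bracket is at most $c_1/2$. Since $\omega_0=\beta\ell\epsilon/(100\kappa)$, we conclude that $\ell\le C\tau^4$. ∎

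### C.3 Proof of Theorem 2

Let $\ell=\ell_{\mathrm{all}}/2$ and $\ell_0=c_0\ell^{5/4}/2$. We claim that some $X_0\succ0$ satisfies

$$\|p'\|_{X_0}^2-\|p\|_{X_0}^2+\ell_0^2\|p\|^2<\|p'-A^\top p\|^2+\|B^\top p\|^2\quad\text{for all }(p',p)\ne0. \tag{16}$$

Otherwise, separation from the cone of positive definite matrices gives a nonzero matrix $\Sigma=[U\ V]^\top[U\ V]$, with blocks indexed by $(p',p)$, such that

$$U^\top U\succeq V^\top V,\qquad\|U-VA\|_F^2+\|VB\|_F^2\le\ell_0^2\|V\|_F^2.$$

Here $V\ne0$, since $V=0$ would force $U=0$. This contradicts Lemma 1 and Proposition 1.

Next, apply Cauchy–Schwarz and (3) to the identity

$$\langle p',x\rangle=\langle p'-A^\top p,x\rangle+\langle B^\top p,K_0x\rangle+\langle p,(A-BK_0)x\rangle.$$

This shows that $P^{-1}$ satisfies the non-strict form of (16) with $0$ in place of $\ell_0$. Put

$$X=\tfrac12(X_0+P^{-1}),\qquad\ell_1=\ell_0/\sqrt2,\qquad Z=X-\ell_1^2I.$$

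Theorem 1 gives $P^{-1}\succeq\ell_0^2I$, so $Z\succ0$. Averaging the two inequalities,

$$\|p'\|_X^2\le\|p'-A^\top p\|^2+\|B^\top p\|^2+\|p\|_Z^2.$$

The linear map $(p'-A^\top p,\,-B^\top p,\,Z^{1/2}p)\mapsto X^{1/2}p'$ therefore extends to a contraction $[\Gamma_1^\top\ \Gamma_2^\top\ \Gamma_3^\top]$. Its blocks satisfy $\Gamma_1=X^{1/2}$ and $Z^{1/2}\Gamma_3=A\Gamma_1+B\Gamma_2$. With $K=-\Gamma_2X^{-1/2}$, contractivity of the transpose says that

$$\|(x,Kx)\|^2+\|(A-BK)x\|_{Z^{-1}}^2\le\|x\|_{X^{-1}}^2.$$

Since $X=Z+\ell_1^2I$, Cauchy–Schwarz gives $\|z+w\|_{X^{-1}}^2\le\|z\|_{Z^{-1}}^2+\ell_1^{-2}\|w\|^2$. These two inequalities prove (4) with $Y=X^{-1}$. ∎

## D Separation Analysis

### D.1 Proof outline

Section D.2 proves Theorem 3(a). For part (b), Section D.3 reduces a successful LTI policy to a scalar loop with large gain at the $d$ plant frequencies. Section D.4 shows that its average gain on every band $[-\Omega,\Omega]$ must be small. Section D.5 derives a contradiction by constructing an input that vanishes near the zeros of the output, and whose distortion is spread over so many frequencies that the loop barely responds to it.

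Throughout, $\tau$ is sufficiently small. Constants may depend on $k$ and, once it is fixed, on $\alpha$. They never depend on $\tau$ or on the LTI policy.

### D.2 Proof of Theorem 3(a)

Assume that the $\alpha_j$ are rationally independent, which holds for almost every $\alpha$. By Kronecker's theorem and compactness, the flow $\theta\mapsto\theta+s\alpha$ on the torus enters the box $(\pi/2-0.2,\ \pi/2-0.1)^d$ within a bounded time from any starting point. After a further time $0.2$, all phases lie in $(\pi/2,\ \pi/2+0.3)$. By the intermediate value theorem, there is therefore $T_0$ such that every unit $\xi\in\mathbb C^d$ has a time $s\in[0,T_0]$ at which $\eta^*=(e^{is\alpha_j}\xi_j)_j$ satisfies

$$\langle v,\eta^*\rangle=0,\qquad\langle b,\eta^*\rangle\ge0.9/\sqrt d. \tag{17}$$

Let $\Lambda=10\sqrt d$ and $C_\ell=c\tau^4$, with $c$ a small constant. Write $\eta=O\xi_t$ and $\mu_t=\mu(\eta)$. Under (7), the residual has norm at most $c\tau^3\|\xi_t\|+c\mu_t$. Since $\sigma\le c\tau^3$, (6) becomes

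$$\xi_{t+1}=\eta-\tau\mu_tb+Sw+w',\qquad\|w\|\le c\mu_t,\qquad\|w'\|\le2c\tau^3\|\xi_t\|.$$

If $\mu_t>0$, then

$$\langle b,\eta\rangle\ge\|\eta\|/\Lambda,\qquad\|S\eta\|\le(\Lambda+1)\tau\|\eta\|,\qquad\mu_t\le\Lambda\tau\|\eta\|.$$

Consequently

$$\|\eta-\tau\mu_tb+Sw\|^2\le\|\eta\|^2-\tau\mu_t\|\eta\|\Big(\frac2\Lambda-2c(\Lambda+1)-(\tau+c)^2\Lambda\Big).$$

For small $c$ and $\tau$, the bracket is at least $1/\Lambda$. So at every step,

$$\|\xi_{t+1}\|\le(1+2c\tau^3)\|\xi_t\|-\frac{\tau\mu_t}{2\Lambda},\qquad\|\xi_{t+1}-O\xi_t\|\le\mu_t+2c\tau^3\|\xi_t\|. \tag{18}$$

Take $\|\xi_0\|=1$ and $N=\lfloor T_0/\tau\rfloor+1$. Then $\|\xi_t\|\le2$ for $t\le N$. We claim that $\sum_{t<N}\mu_t\ge\tau$. If not, (18) gives $\|\xi_t-O^t\xi_0\|\le2\tau$ for $t<N$. At $t=\lfloor s/\tau\rfloor$, the vector $O\xi_t$ is then within $4\tau$ of $\eta^*$, so (17) gives

$$\mu_t\ge\tau(9-4\Lambda\tau)-\tau(1+4\tau)-4\tau\ge\tau,$$

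a contradiction. For small $c$, it follows that

$$\|\xi_N\|\le1+4cN\tau^3-\frac{\tau^2}{2\Lambda}\le1-\frac{\tau^2}{4\Lambda}.$$

The estimates are homogeneous and apply from any starting time. Hence (7) tolerates $c\tau^4$, and in particular the plant is stabilizable.

For the upper bound, apply Proposition 1 with $V=S$ and $U=\rho OS$. Then $\|D\|_F=\tau^5$ and $\|V\|_F\ge1$, so $\ell_{\mathrm{all}}\le C\tau^4$. ∎

### D.3 Reduction to a scalar loop

Put $\ell=\tau^{5-4/k}$, $H=\tau^{-1/k}$ and $M=\ell/\tau^5=H^4$. Suppose that some LTI policy keeps the trajectories from $x_0=v$ uniformly bounded. We only use the residuals

$$f_t(x,u)=\delta_{t+1}\,\ell u\,v,\qquad|\delta_{t+1}|\le1.$$

Changing the sign of $\delta_{t+1}$ shows that the actions are uniformly bounded too.

Set $y_{t+1}=\rho^{-t-1}\ell u_t$. Let $(g_t)_{t\ge1}$ be this sequence when the residual is zero, and put $g_t=0$ for $t\le0$. By linearity and time invariance,

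$$y_t=\sum_{s<t}g_{t-s}w_s, \tag{19}$$

where $w_s=0$ for $s<0$, $w_0=1$, and $w_s=\delta_sy_s$ for $s\ge1$.

The number $C_0=\sup_{\delta,t}\rho^t|y_t|$ is finite. Two trajectories that differ only in the choice $\delta_t=\pm1$ differ by $2y_t$ times a trajectory started by a unit impulse at time $t$. Hence $\rho^t|y_t|C_0\le C_0$, and so $C_0\le1$. In particular,

$$|g_t|\le\rho^{-t},\qquad G(\omega):=\sum_{t\ge1}g_te^{-i\omega t}\quad\text{satisfies}\quad|G|\le1/\sigma.$$

With zero residual, boundedness of (6) forces $v+\tau^5\sum_{t\ge0}(\rho O)^{-t-1}b\,u_t=0$. Since $b=iv$, this says

$$G(\tau\alpha_j)=iM,\qquad j=1,\dots,d. \tag{20}$$

For any bounded real sequence $w$ on $\mathbb Z$, call $y=g*w$ its *output*. Define

$$\mathcal V_t(w)=\sup_{\delta,\ s\ge t}\rho^{s-t}|y_s^\delta|,$$

where $y^\delta$ is generated by (19) using the given inputs before time $t$, and the inputs $\delta_sy_s^\delta$ from time $t$ onward. This is a seminorm in $w$. Superposition and $C_0\le1$ give $|y_t|\le\mathcal V_t(w)\le\|w\|_\infty/\sigma$. Moreover,

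$$\mathcal V_{t+1}(w)\le\rho^{-1}\mathcal V_t(w)+\big(|w_t|-|y_t|\big)_+. \tag{21}$$

To see this, clip $w_t$ to $[-|y_t|,|y_t|]$. The clipped input is an admissible continuation, and the remainder is an impulse, whose contribution is controlled by $C_0\le1$.

### D.4 The average gain on a band is small

Write $L=\log(1/\sigma)$.

**Lemma 3.** *For every $\Omega\in(0,\pi]$,*

$$\Gamma^2:=\frac1{2\Omega}\int_{-\Omega}^{\Omega}|G(\omega)|^2\,d\omega\le CL^5.$$

*Proof.* Set $p=\lceil20L\rceil$, $J=\lceil20pL\rceil$ and $T=\lceil1/\Omega\rceil$, so that $1\le\Omega T\le\pi$. Suppose $\Gamma^2\ge640\pi J^2L$.

**Pulses.** The real sequence

$$\psi_t=\frac1{2\Omega\Gamma^2}\int_{-\Omega}^\Omega\overline{G(\omega)}\,e^{i\omega t}\,d\omega\quad\text{has output}\quad\phi(t)=\frac1{2\Omega\Gamma^2}\int_{-\Omega}^\Omega|G(\omega)|^2e^{i\omega t}\,d\omega.$$

We have $\phi(0)=1$, and $\phi(t)\ge\cos1$ for $0\le t\le T-1$. Parseval's identity reads

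$$\sum_{i\in\mathbb Z}\Big|\int_{-\Omega}^\Omega\Phi(\omega)e^{-\sqrt{-1}\,\omega iT}d\omega\Big|^2=\frac{2\pi}T\int_{-\Omega}^\Omega|\Phi|^2. \tag{22}$$

It gives $\sum_i\psi_{t-iT}^2\le\pi/\Gamma^2$ for every $t$.

**A martingale of inputs.** Fix $N$. We construct random input sequences $w^{(t)}$ backward, for $t=NT,\dots,0$. Let $w^{(NT)}=\pm\psi_{\cdot-NT}$ with a fair sign. On the block $jT\le t<(j+1)T$, put

$$w^{(t)}=w^{((j+1)T)}+a_t\,\psi_{\cdot-jT},$$

where the integers $a_t$ are chosen as follows.

Let $P_j$ and $Q_j$ be the degree-$p$ Taylor polynomials at $jT$ of the output of $w^{((j+1)T)}$ and of $\phi(\cdot-jT)$, respectively. Call an integer $a$ *blocked* at time $t$ if $|P_j(t)+aQ_j(t)|\le1/4$. Since $Q_j>1/2$ at the integer times of the block, at most one integer is blocked at each of them.

Start a walker at $0$ and run through the block backward. At time $t$, if its position $a$ is blocked and $|a|<J$, move it by $\pm1$ with a fresh fair sign. Otherwise leave it in place. Let $a_t$ be the resulting position. Then $w^{(t)}$ is a martingale as $t$ decreases, and $a_t$ is unblocked unless $|a_t|=J$.

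Each integer is blocked on at most $p$ intervals of time. The walker leaves it at most once per interval, because no other integer is blocked during that interval. The walker therefore makes at most $2Jp$ moves. Hoeffding's maximal inequality gives

$$\mathbb P(|a_t|=J)\le2e^{-J/(4p)}\le\sigma^4.$$

**The input is almost always admissible.** Let $y^{(t)}$ be the output of $w^{(t)}$. We can write $w^{(t)}=\sum_{i=j}^Nc_i\psi_{\cdot-iT}$, where $c_N,\dots,c_j$ are martingale differences bounded by $J$. Thus $\mathbb E|w_t^{(t)}|^2\le1$, and Azuma's inequality gives

$$\mathbb P\big(|w_t^{(t)}|>1/8\big)\le2e^{-\Gamma^2/(128\pi J^2)}\le\sigma^4.$$

For $|\omega|\le\Omega$, the Taylor remainder of $e^{i\omega(t-jT)}$ is at most $1/(p+1)!$. By (22), the orthogonality of the $c_i$, and $|G|\le1/\sigma$,

$$\mathbb E\big|y_t^{(t)}-P_j(t)-a_tQ_j(t)\big|^2\le\frac{\pi J^2}{\sigma^2\Gamma^2((p+1)!)^2}\le\frac{\sigma^4}{64}.$$

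Outside an event of probability $3\sigma^4$, we therefore have $|y_t^{(t)}|\ge1/8\ge|w_t^{(t)}|$. By Cauchy–Schwarz,

$$\mathbb E\big(|w_t^{(t)}|-|y_t^{(t)}|\big)_+\le2\sigma^2.$$

**Conclusion.** Jensen's inequality and (21) give

$$\mathbb E\mathcal V_{t+1}(w^{(t+1)})\le\mathbb E\mathcal V_{t+1}(w^{(t)})\le\rho^{-1}\mathbb E\mathcal V_t(w^{(t)})+2\sigma^2.$$

Now $\mathcal V_{NT}(w^{(NT)})\ge\phi(0)=1$, while $\mathcal V_0(w^{(0)})\le(N+1)J\|\psi\|_\infty/\sigma$. Iterating and letting $N\to\infty$ yields $1\le2\rho\sigma$, a contradiction. ∎

### D.5 Proof of Theorem 3(b)

**A test input.** Let $\theta_1,\dots,\theta_d$ be independent uniform phases, and put

$$q_t=\sum_j\cos(\theta_j+\tau\alpha_jt),\qquad r_t=\sum_j\sin(\theta_j+\tau\alpha_jt).$$

With $\gamma_k=4^k/\binom{2k}k$, define the stationary input

$$w_t=\gamma_k\,q_t\sin^{2k}(Hr_t)=q_t+\chi_t.$$

The function $\gamma_k\sin^{2k}$ has mean one, so

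$$\chi_t=q_t\sum_{0<|l|\le k}\gamma_{k,l}\,e^{2ilHr_t} \tag{23}$$

for constants $\gamma_{k,l}$. By (20), the output of $w$ is

$$y_t=-Mr_t+\nu_t,\qquad\nu=g*\chi.$$

Call a tuple $(t_1,\dots,t_{2k})$ of nonnegative integers *isolated* if one entry is at distance at least $8k^2/\tau$ from all the others. The next lemma fixes $\alpha$, independently of the policy.

**Lemma 4.** *For almost every $\alpha\in[1,2]^d$ and all sufficiently small dyadic $\tau$,*

$$Z(\alpha,\tau):=\tau^{-2k}\sum_{\text{isolated}}\rho^{-(t_1+\dots+t_{2k})}\Big|\mathbb E_\theta\prod_{a=1}^{2k}\chi_{-t_a}\Big|\le1.$$

*Proof.* Fix an isolated tuple and expand using (23). This gives a bounded number of terms with bounded coefficients, each of which factors over the phases. The $j$-th factor has modulus $|\mathsf J_{m_j}(2H|F(\alpha_j)|)|$, where $\mathsf J_m$ is a Bessel function, $|m_j|\le2k$, and

$$F(\alpha)=\sum_{a=1}^{2k}l_ae^{-i\alpha\tau t_a},\qquad1\le|l_a|\le k.$$

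The standard decay estimate for Bessel functions bounds this factor by $\min\{1,\,C(H|F(\alpha_j)|)^{-1/2}\}$.

If $t_a$ is the isolated entry, then

$$\Big|\int_1^2F(\alpha)e^{i\alpha\tau t_a}d\alpha\Big|\ge1-\frac{2k(2k-1)}{8k^2}\ge\frac12.$$

By Lemma 2, the subset of $[1,2]$ on which $|F|\le H^{-1/2}$ has measure at most $CH^{-1/(4k)}$. Each factor therefore has mean at most $CH^{-1/(4k)}$ over $\alpha_j$. Since $d=40k^3$, their product has mean at most $C\tau^{10k}$. Summing over tuples,

$$\int_{[1,2]^d}Z(\alpha,\tau)\,d\alpha\le C\tau^{-2k}\sigma^{-2k}\tau^{10k}=C\tau^k.$$

This is summable over dyadic $\tau$, so $Z(\alpha,\tau)\to0$ for almost every $\alpha$. ∎

Fix a rationally independent $\alpha$ for which Lemma 4 holds.

**Lemma 5.** $\mathbb E\nu_0^{2k}\le C(H^2L^5)^k$.

*Proof.* Put $\tilde\chi_t=\chi_t+\tau^{-1}(\chi_t-\chi_{t-1})$. Let $\tilde g$ be the convolution of $g$ with the inverse filter $(\tau(1+\tau)^{-t-1})_{t\ge0}$. Then $\nu=\tilde g*\tilde\chi$. We have $|\tilde\chi_t|\le CH$, and $|\tilde g_t|\le2\rho^{-t}$ because $\sigma\le\tau/2$. Applying Lemma 3 on dyadic bands gives

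$$\sum_t\tilde g_t^2\le C\int_{-\pi}^\pi\frac{|G(\omega)|^2}{1+\omega^2/\tau^2}\,d\omega\le C\tau L^5. \tag{24}$$

Expand

$$\mathbb E\nu_0^{2k}=\sum_{t_1,\dots,t_{2k}}\ \prod_a\tilde g_{t_a}\ \mathbb E\prod_a\tilde\chi_{-t_a}.$$

First consider tuples in which some entry is at distance at least $8k^2/\tau+1$ from the others. Expressing $\tilde\chi$ through $\chi$ produces isolated tuples with coefficients $O(\tau^{-2k})$. Their total contribution is at most $CZ(\alpha,\tau)\le C$.

Every other tuple can be partitioned into groups of size at least two and diameter at most $C/\tau$. Cover the integers by intervals $I_j$ of length $O(1/\tau)$, overlapping at most twice, such that every such group lies in one of them. The sum of $\prod|\tilde g_{t_a}|$ over the positions of a group of size $p\ge2$ is at most

$$\sum_j\Big(\sum_{t\in I_j}|\tilde g_t|\Big)^p\le\Big(\sum_j\Big(\sum_{t\in I_j}|\tilde g_t|\Big)^2\Big)^{p/2}\le\Big(\frac C\tau\sum_t\tilde g_t^2\Big)^{p/2}\le CL^{5p/2},$$

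by (24). Multiply over the groups, use $|\tilde\chi_t|\le CH$, and sum over the finitely many partitions. ∎

We can now finish the proof. Taking expectations in (21) and using stationarity gives

$$\frac\sigma\rho\,\mathbb E|y_0|\le\frac\sigma\rho\,\mathbb E\mathcal V_0(w)\le\mathbb E\big(|w_0|-|y_0|\big)_+. \tag{25}$$

Since $M=H^4$, Lemma 5 gives $\mathbb E|y_0|\ge M\,\mathbb E|r_0|-\mathbb E|\nu_0|\ge1$.

If $|\nu_0|\le M|r_0|/2$, then

$$|w_0|\le\gamma_kdH|r_0|\le M|r_0|/2\le|y_0|.$$

Otherwise $|w_0|\le\gamma_kd\,(2H|\nu_0|/M)^{2k}$. By Lemma 5, the right side of (25) is therefore at most

$$C(H/M)^{2k}(H^2L^5)^k=C\tau^4L^{5k}.$$

The left side is at least $\tau^{7/2}/2$. This is impossible for small $\tau$, so no LTI policy keeps the trajectories from $x_0=v$ uniformly bounded. ∎
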